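# The Price of Depth in Zeroth-Order Optimization: Optimal Rates in Layer Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Block-wise zeroth-order (ZO) methods such as MeZO-BCD perturb one layer at a time, but each perturbation still travels through all later layers. Probing every layer of a depth-$N$ network therefore takes order $N^2$ layer evaluations. We determine when this cost is necessary. We study nonconvex stochastic training of stable residual networks by algorithms that may evaluate any layer on any input. If each block has intrinsic dimension $r$, and $T_0$ is the usual step count of first-order SGD, the minimax number of layer evaluations needed to reach an approximately stationary point is $\Theta(NDrT_0)$. Here $D\le N+1$ is the *probe depth*, an explicit function of the residual branch sizes and the gradient noise. The upper bound comes from a new method, Skip-BCD, which sends perturbations through $O(D)$ sampled layers. The lower bound covers all adaptive randomized algorithms with unlimited memory. For branches of size $1/N$ and a fixed noise level, Skip-BCD is faster by a factor of order $N$ than every method based on loss values, whatever subspaces it uses. For branches of size $1/\sqrt N$ or more, MeZO-BCD is already optimal.

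## 1 Introduction

ZO optimization trains a network without backpropagation. MeZO (Malladi et al., 2023) showed that this is practical for large language models, and explained its success by the low intrinsic dimension of the Hessian. For exact loss values, the optimal number of queries under such a condition is now known (Peng et al., 2026).

Park et al. (2025) shifted attention from the number of queries to their cost. They argued that sparse, low-rank and block perturbations converge at similar rates, so that memory transfer should decide between them. For a model with $d$ parameters and $N$ layers, their method MeZO-BCD lowers the parameters loaded per step from $5d$ to $2d+3d/N$.

The remaining $2d$ comes from the forward passes, and it limits the gain from any choice of subspace to a constant factor. Caching the activations before the perturbed layer (Chen et al., 2024) saves another constant. Query lower bounds do not say whether more is possible, because they treat the network as one black box. An algorithm that runs the network sees every activation and can choose which layers to execute. This leaves the following question:

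<p align="center"><i>Through how many layers must a perturbation travel?</i></p>

We answer it up to constant factors. Let $r$ be the intrinsic dimension per block and $T_0$ the standard step count of SGD, so that backpropagation costs $O(NT_0)$ layer operations.

- **A faster block method.** Skip-BCD needs $O(NDrT_0)$ layer evaluations, where $D$ is the probe depth (Theorem 3.3). Bounds based on loss queries give $O(N^2rT_0)$. When $D=O(1)$, the overhead over backpropagation is the intrinsic dimension of one layer rather than that of the network.

- **A matching lower bound.** Every algorithm that evaluates layers needs $\Omega(NDrT_0)$ evaluations in the worst case, although each evaluation returns a whole activation vector. Every algorithm that uses only loss values needs $\Omega(N^2rT_0)$, even when $D=1$ (Theorem 3.5).

- **A threshold in the residual scaling.** For branches of size $N^{-\alpha}$ with $0\le\alpha\le1$ and a fixed noise level, the optimal cost is $\Theta(N^{\min\{2,\,3-2\alpha\}}rT_0)$. MeZO-BCD has the optimal order exactly when $\alpha\le1/2$ (Corollary 3.6).

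## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $[N]=\{1,\dots,N\}$. The parameters are $\theta=(\theta^{(1)},\dots,\theta^{(N)})$, and $H_{jj}$ is the $j$-th diagonal block of a matrix $H$.

**Residual Networks.** A sample $z$ has a known input $h_0=h_0(z)$, and
$$
h_j=h_{j-1}+\phi_j(h_{j-1},\theta^{(j)};z),\qquad 
\mathcal L(\theta;z)=\ell(h_N;z),\qquad 
\mathcal L(\theta)=\mathbb E_z\,\mathcal L(\theta;z).
$$
Let $A_j=\partial_h\phi_j$ and $B_j=\partial_\theta\phi_j$. Along a forward pass, define
$$P_{j,k}=(I+A_k)\cdots(I+A_{j+1}),\qquad P_{j,j}=I.$$
The $j$-th block of $\nabla\mathcal L(\theta;z)$ is $B_j^\top P_{j,N}^\top\nabla\ell(h_N;z)$.

**Layer Oracle.** A *call* evaluates one branch $\phi_j$, or the head $\ell$, at arguments chosen by the algorithm. For equal blocks, a branch call loads $d/N$ parameters. An algorithm *succeeds* if it outputs $\hat\theta$ with $\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ with probability at least $1/2$. Its *cost* is its expected number of calls.

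**MeZO-BCD.** Each step draws a block $j$ and a Gaussian direction $u$ in that block. It estimates the derivative of $\mathcal L(\cdot;z)$ along $u$ from two forward passes and moves block $j$ along $u$. We consider the version with independent uniform blocks.

## 3 Theoretical Foundations on the Cost of Depth

### 3.1 Assumptions

**(C-1)** The branches and the head have Lipschitz derivatives, uniformly in $z$. Everywhere, $\|A_j\|\le a_j$, $\|B_j\|\le b_j$ and $\|\nabla\ell\|\le G$, where $\sum_jb_j^2\le1$.

**(C-2)** Along every forward pass, $\|P_{j,k}\|\le K$ for all $j\le k$.

**(C-3)** For all $\theta$, $\mathbb E_z\|\nabla\mathcal L(\theta;z)-\nabla\mathcal L(\theta)\|^2\le\sigma^2$. Also $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$.

The condition $\sum_jb_j^2\le1$ only fixes the scale of the activations. The Lipschitz constant of the derivatives affects only the finite-difference radius. Condition (C-2) rules out exploding gradients, and it always holds with $K=\exp(\sum_ja_j)$.

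**Assumption 3.1 (Block Intrinsic Dimension).** There are numbers $r_j\ge1$ with the following property. For every $\theta$, some matrix $0\preceq H\preceq LI$ with $\operatorname{Tr}H_{jj}\le r_jL$ satisfies
$$
\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\tfrac12v^\top Hv\qquad\text{for all }v .
$$

**Remark on Assumption 3.1.** This is a global form of the local assumption of Park et al. (2025). The number $r_j$ bounds their subspace alignment of block $j$, normalized by $L$. We set
$$
r=\frac1N\sum_jr_j,\qquad \bar\sigma=\max\{\sigma,\varepsilon\},\qquad T_0=\frac{L\Delta\bar\sigma^2}{\varepsilon^4}.
$$
The whole network has intrinsic dimension at most $Nr$, and SGD succeeds in $O(T_0)$ steps (Ghadimi and Lan, 2013). Throughout, $\bar\sigma\le G$ and $\varepsilon^2\le L\Delta$. Algorithms know all the constants. The width and the block dimensions are unrestricted.

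### 3.2 Convergence Analysis

**Definition 3.2 (Probe Depth).** For branch sizes $a=(a_1,\dots,a_N)$, let
$$
D=D(a)=\min_{J\subseteq[N]}\Big\{1+|J|+\frac{G^2}{\bar\sigma^2}\Big(\sum_{k\notin J}a_k\Big)^2\Big\}.
$$

**Remark on Probe Depth.** The set $J$ holds the large branches, which every perturbation visits. The last term counts how many of the others must be sampled for the sampling error to fall to the level $\bar\sigma$.

**Theorem 3.3 (Rate of Skip-BCD).** *Suppose that (C-1)–(C-3) and Assumption 3.1 hold. Run Skip-BCD (Section 4.2) for $T=\lceil384\,rT_0\rceil$ sweeps, with step size $\eta=\varepsilon^2/(48rL\bar\sigma^2)$ and a sufficiently small radius $\mu>0$. Then $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le\varepsilon^2/2$, so the method succeeds. Its cost is*
$$O\big(K^4\,N\,D\,r\,T_0\big).$$
*Each sweep stores $O(K^4D)$ activation vectors in expectation.*

The same proof gives the baseline.

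**Proposition 3.4 (Rate of MeZO-BCD).** *Under the same assumptions with $r_j=r$ for all $j$, MeZO-BCD succeeds at cost $O(N^2rT_0)$.*

### 3.3 Lower Bound

Could another method share work between the perturbations of different blocks, or learn enough about the later layers to stop running them? The next theorem rules out both. Let $M=\lfloor N/2\rfloor$, and let $D_+=D(a_{M+1},\dots,a_N)$ be the probe depth of the second half of the network.

**Theorem 3.5 (Lower Bound for All Algorithms).** *There are absolute constants $c_0,c_1>0$ such that the following holds. Let $N\ge2$, $K\ge2$, $b_j=N^{-1/2}$ and $r_j=r$, and let $a_1,\dots,a_N\ge0$ be arbitrary. Suppose that*
$$
\bar\sigma\le c_0G,\qquad \varepsilon^2\le c_0L\Delta,\qquad \sigma^2\le c_0NrL\Delta. \tag{1}
$$
*Consider a randomized algorithm that succeeds on every network satisfying (C-1)–(C-3) and Assumption 3.1. It may choose and reuse samples freely.*

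1. *Its cost is at least $c_1ND_+rT_0$ on some such network.*
2. *If it observes only loss values $\mathcal L(\theta;z)$, then on some such network it needs at least $c_1NrT_0$ of them in expectation. This holds even if evaluations that repeat an earlier tuple $(z,\theta^{(1)},\dots,\theta^{(M)})$ are free.*

Each evaluation counted in part 2 runs at least the last $N/2$ layers, even with cached activations. Methods based on loss values therefore cost $\Omega(N^2rT_0)$.

**Corollary 3.6 (Minimax Cost).** *Fix $K\ge2$ and assume the conditions of Theorem 3.5.*

1. *For any list of branch sizes, the minimax cost over all orderings of the list is $\Theta(NDrT_0)$.*
2. *If $a_j=\Lambda/N$ for all $j$, the minimax cost is*
$$\Theta\Big(N\,r\,T_0\cdot\min\Big\{N,\;1+\frac{\Lambda^2G^2}{\bar\sigma^2}\Big\}\Big).$$

**Novelty.** In lower bounds for loss queries, each answer is one number. Here each answer is a vector of unbounded dimension, and it can be fed to any layer in any order. The proof shows that order $D_+$ such answers are worth only one linear measurement of the gradient.

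**Observations.** Take $a_j=N^{-\alpha}$ and hold $G/\bar\sigma$ fixed. In units of $rT_0$, the optimal costs have the following orders.

| Branch size | Loss values only | Layer calls | Attained with layer calls by |
|---|---|---|---|
| $\alpha\le1/2$ | $N^2$ | $N^2$ | MeZO-BCD |
| $1/2<\alpha<1$ | $N^2$ | $N^{3-2\alpha}$ | Skip-BCD |
| $\alpha=1$ | $N^2$ | $N$ | Skip-BCD |

The exponents $1/2$ and $1$ are the two scalings that arise in large-depth limits of residual networks (Marion et al., 2022).

## 4 Revisiting the Forward Pass in Block Coordinate Descent

### 4.1 Why Can Layers Be Skipped?

Dropping layers from a forward pass changes the activations. Because the network is nonlinear, this biases the gradient. A small *difference* between two forward passes, however, evolves linearly through the product of the matrices $I+A_k$. If each $A_k$ is kept independently with probability $p_k$ and rescaled by $1/p_k$, this product is unbiased.

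We therefore run the unperturbed network exactly and skip layers only when transporting differences. All perturbations in a sweep share the exact activations. They also share the sampled layers, so only those layers' activations are stored.

### 4.2 Skip-BCD

**Sampling Rule.** Let $J$ attain the minimum in Definition 3.2, and let $\Lambda_J=\sum_{k\notin J}a_k$. Set
$$
p_k=1\quad(k\in J),\qquad 
p_k=\min\Big\{1,\frac{2K^4G^2\Lambda_J\,a_k}{\bar\sigma^2}\Big\}\quad(k\notin J),\qquad 
q_j=\Big\lceil\frac{r_j}{r}\Big\rceil. \tag{2}
$$

**Overall Procedure.** One sweep takes $\theta_t$ to $\theta_{t+1}$. We omit $z$ from the notation.

1. Draw a sample $z$. Put each layer $k$ in a set $S$ independently with probability $p_k$.
2. Run the network. Store $h_N$ and $\ell(h_N)$. For $k\in S$, store $h_{k-1}$ and $f_k=\phi_k(h_{k-1},\theta^{(k)})$.
3. Set $h\leftarrow h_0$. For $j=1,\dots,N$:
   - Compute $f\leftarrow\phi_j(h,\theta^{(j)})$.
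   - For $i=1,\dots,q_j$:
     - Draw $u_i\sim\mathcal N(0,I)$ and set $\delta\leftarrow\phi_j(h,\theta^{(j)}+\mu u_i)-f$.
     - For $k\in S$ with $k>j$, in increasing order, set $\delta\leftarrow\delta+\big(\phi_k(h_{k-1}+\delta,\theta^{(k)})-f_k\big)/p_k$.
     - Set $\zeta_i\leftarrow\big(\ell(h_N+\delta)-\ell(h_N)\big)/\mu$.
   - Update $\theta^{(j)}\leftarrow\theta^{(j)}-\frac{\eta}{q_j}\sum_i\zeta_iu_i$ and $h\leftarrow h+f$.

The output is $\theta_t$ for a uniform $t\in\{0,\dots,T-1\}$. As in MeZO, the directions $u_i$ can be regenerated from seeds. The running vector $h$ is computed before each update, and later layers have not yet been updated. All blocks are therefore probed at the same point $\theta_t$.

## 5 Discussion

### 5.1 Consequences for Algorithm Design

**Adaptive Block Selection.** Park et al. (2025) suggested favoring blocks of high alignment. Rule (2) does so, because such blocks amplify estimation noise and need more probes. When all blocks obey the same bounds, Theorem 3.5 shows that adaptive selection cannot improve the worst-case order.

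**Stateful Optimizers.** The lower bound allows unlimited memory and reuse of samples. It thus covers momentum, Adam and variance reduction.

### 5.2 Limitations

The bounds match for constant $K$, and we do not claim that the factor $K^4$ is sharp. For a fixed ordering with the large branches in the first half, $D_+$ can be much smaller than $D$. The hard networks are very wide, and the radius $\mu$ in Theorem 3.3 depends on the dimensions. Layers are black boxes, so methods that apply a transposed Jacobian, including node perturbation, lie outside the model. We report no experiments, and whether $D\ll N$ for a given pretrained model is an empirical question.

## 6 Conclusion

We determined the minimax number of layer evaluations for ZO training of stable residual networks. Choosing a perturbation subspace cannot remove the quadratic dependence on depth. Choosing which layers a perturbation visits reduces $N^2$ to $ND$, and no algorithm does better in the worst case.

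---

# Supplementary Materials

## A Related Works

**Query Complexity in Zeroth-Order Optimization.** Dimension-dependent lower bounds are known for convex problems (Duchi et al., 2015) and nonconvex problems (Xia and Yuan, 2026). Malladi et al. (2023), Yue et al. (2023) and Akiyama (2026) replace the dimension by a Hessian trace in upper bounds. The closest lower bound is that of Peng et al. (2026). In our notation, they show that $\Theta(NrL\Delta/\varepsilon^2)$ exact loss values are necessary and sufficient for randomized algorithms. All of these works count evaluations of the whole loss. We borrow from Peng et al. the use of a perspective function to exclude distant stationary points. Conditioning a Gaussian matrix on adaptive products is a standard technique, used for example by Simchowitz et al. (2018).

**Exploiting Layer Structure.** Skip-BCD with $p_k=q_j=1$ is essentially the block-wise estimator of Zhang et al. (2024), combined with the feature reuse of Chen et al. (2024). Cao et al. (2026) reduce the dependence on depth by divide and conquer, at a cost that grows with the width. Ren et al. (2023) perturb activations and use local losses. Random layer dropping goes back to Huang et al. (2016), and Woo et al. (2024) apply it to the backward pass. Unbiased sampling of a linearized computation appears in Oktay et al. (2021). Sampling factors in proportion to their norms, at a cost quadratic in the sum of the norms, is the idea of Campbell (2019). Our upper bound adapts these ideas to finite differences. We know of no earlier matching bounds on the layer evaluations needed for ZO training.

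## B Proof for Convergence

### B.1 Technical Lemmas

Fix $\theta$ and $z$. Let $\xi_k=1/p_k$ for $k\in S$, and $\xi_k=0$ otherwise. Define
$$
\widetilde P_j=(I+\xi_NA_N)\cdots(I+\xi_{j+1}A_{j+1}),\qquad 
\widetilde g^{(j)}=B_j^\top\widetilde P_j^\top\nabla\ell(h_N;z).
$$

**Lemma B.1 (Error from Skipping).** *We have $\mathbb E_S\,\widetilde g=\nabla\mathcal L(\theta;z)$ and $\mathbb E_S\|\widetilde g-\nabla\mathcal L(\theta;z)\|^2\le\bar\sigma^2$.*

*Proof.* Layers with $a_k=0$ have $A_k=0$ and can be ignored. For the others, $\xi_k$ has mean $1$ and variance $1/p_k-1$. Write $I+\xi_kA_k=(I+A_k)+(\xi_k-1)A_k$ and expand:
$$
\widetilde P_j=\sum_{Y\subseteq\{j+1,\dots,N\}}\Big(\prod_{k\in Y}(\xi_k-1)\Big)Q_Y .
$$
Here $Q_\emptyset=P_{j,N}$. In general, $Q_Y$ is a product of the matrices $A_k$, $k\in Y$, and of $|Y|+1$ matrices of the form $P_{k,k'}$. Hence $\|Q_Y\|\le K^{|Y|+1}\prod_{k\in Y}a_k$.

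By independence, the random coefficients are pairwise orthogonal in $L^2$, and they have mean zero for $Y\ne\emptyset$. This proves unbiasedness. With $v=\sum_ka_k^2(1/p_k-1)$, it also gives
$$
\mathbb E_S\big\|(\widetilde P_j-P_{j,N})^\top\nabla\ell\big\|^2
\le K^2G^2\Big[\prod_k\big(1+K^2a_k^2(1/p_k-1)\big)-1\Big]
\le K^2G^2\big(e^{K^2v}-1\big).
$$
By (2), $v\le\bar\sigma^2/(2K^4G^2)$. Since $K\ge1$ and $\bar\sigma\le G$, we have $K^2v\le1/2$. The last expression is therefore at most $2K^4G^2v\le\bar\sigma^2$. Multiply by $b_j^2$ and sum over $j$. ∎

**Lemma B.2 (Finite Differences).** *A probe of block $j$ in direction $u$ returns a number $\zeta$ with $|\zeta-\langle\widetilde g^{(j)},u\rangle|\le C\mu\|u\|^2$. The constant $C$ does not depend on $\theta,z,S,u$ or $\mu$.*

*Proof.* Let $\beta$ be the Lipschitz constant of the derivatives. Initially $\|\delta\|\le\mu\|u\|$ and $\|\delta-\mu B_ju\|\le\beta\mu^2\|u\|^2/2$. A sampled layer $k$ multiplies $\|\delta\|$ by at most $1+a_k/p_k$. Its output differs from $(I+\xi_kA_k)\delta$ by at most $\beta\|\delta\|^2/(2p_k)$. By induction over the layers, the final difference satisfies $\|\delta\|=O(\mu\|u\|)$ and $\delta=\mu\widetilde P_jB_ju+O(\mu^2\|u\|^2)$. A Taylor expansion of $\ell$ completes the proof. ∎

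### B.2 Proof of Theorem 3.3

Write a sweep as $\theta_{t+1}=\theta_t-\eta\hat g$. Let $\bar g$ be the estimator obtained from $\hat g$ by replacing each $\zeta_i$ with $\langle\widetilde g^{(j)},u_i\rangle$. Given $z$ and $S$, the blocks of $\bar g$ are independent. Block $j$ has mean $\widetilde g^{(j)}$ and covariance
$$q_j^{-1}\big(\|\widetilde g^{(j)}\|^2I+\widetilde g^{(j)}\widetilde g^{(j)\top}\big).$$
For the matrix $H$ of Assumption 3.1 at $\theta_t$, it follows that
$$
\mathbb E[\bar g^\top H\bar g\mid z,S]\le L\|\widetilde g\|^2+\sum_j\frac{(r_j+1)L}{q_j}\|\widetilde g^{(j)}\|^2\le3rL\|\widetilde g\|^2 .
$$
By Lemma B.1 and (C-3), given $\theta_t$ we have $\mathbb E\bar g=\nabla\mathcal L(\theta_t)$ and $\mathbb E\|\widetilde g\|^2\le\|\nabla\mathcal L(\theta_t)\|^2+2\bar\sigma^2$.

Lemma B.2 gives $\mathbb E\|\hat g-\bar g\|^2=O(\mu^2)$ uniformly in $\theta_t$. Both $\|\nabla\mathcal L\|\le KG$ and $\mathbb E\|\bar g\|^2$ are uniformly bounded. Replacing $\bar g$ by $\hat g$ thus changes the expected quadratic upper bound by $O(\mu)$. Choose $\mu$ so that this change is at most $\eta\varepsilon^2/16$. Then
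$$
\begin{aligned}
\mathbb E[\mathcal L(\theta_{t+1})\mid\theta_t]
&\le\mathcal L(\theta_t)-\eta\|\nabla\mathcal L(\theta_t)\|^2+\tfrac32\eta^2rL\big(\|\nabla\mathcal L(\theta_t)\|^2+2\bar\sigma^2\big)+\tfrac{\eta\varepsilon^2}{16}\\
&\le\mathcal L(\theta_t)-\tfrac\eta2\|\nabla\mathcal L(\theta_t)\|^2+\tfrac{\eta\varepsilon^2}8 .
\end{aligned}
$$
Summing over $t$ gives $\mathbb E\|\nabla\mathcal L(\hat\theta)\|^2\le2\Delta/(\eta T)+\varepsilon^2/4\le\varepsilon^2/2$. Success follows from Markov's inequality.

A sweep makes $2N+1$ unperturbed calls and $\sum_jq_j\le2N$ probes. Each probe takes at most $|S|+2$ calls, and $\mathbb E|S|\le2K^4D$ by (2). The expected cost of a sweep is therefore $O(K^4ND)$, and it stores $2|S|+O(1)$ activation vectors. ∎

### B.3 Proof of Proposition 3.4

Let $g=\nabla\mathcal L(\theta;z)$. Up to finite-difference error and a rescaling of the step size, MeZO-BCD uses the estimator $\bar g=N\langle g^{(j)},u\rangle u$, supported on a uniform block $j$. Given $z$, its mean is $g$, and
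$$
\mathbb E[\bar g^\top H\bar g\mid z]=N\sum_j\big(\|g^{(j)}\|^2\operatorname{Tr}H_{jj}+2g^{(j)\top}H_{jj}g^{(j)}\big)\le3NrL\|g\|^2 .
$$
The argument of Section B.2, with $Nr$ in place of $r$, gives $O(NrT_0)$ steps. Each takes $2(N+1)$ calls. ∎

## C Proof of the Lower Bound

The hard network has Gaussian weights and a width parameter $m$. We let $m\to\infty$ with all other parameters, including the budget of calls, fixed. We write $o_P(1)$ for a quantity that tends to zero in probability, uniformly over algorithms.

### C.1 Auxiliary Lemmas

**Lemma C.1 (Theorem 1 in Abbasi-Yadkori et al., 2011).** *Let $\gamma_i$ be a finite adapted sequence, each term standard Gaussian given the past. Let $x_i$ be predictable vectors. Put $s=\sum_i\gamma_ix_i$ and $V=\sum_ix_ix_i^\top$. For any $\lambda>0$ and $p\in(0,1)$, with probability at least $1-p$,*
$$s^\top(\lambda I+V)^{-1}s\le\log\det(I+V/\lambda)+2\log(1/p).$$

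Fix positive integers $n$ and $E$. For $z\in[n]$ and $l\in[E]$, let
$$U_z\in\mathbb R^{m\times Mm},\qquad Z_{z,l}\in\mathbb R^{m\times m},\qquad c_z\in\mathbb R^m$$
have independent $\mathcal N(0,1/m)$ entries. Put $Z_z=E^{-1/2}\sum_lZ_{z,l}$. A *query* returns $U_zv$, $Z_{z,l}v$ or $\langle c_z,v\rangle$, for chosen indices and a chosen vector $v$. The next lemma bounds what queries reveal about the products $U_z^\top Z_z^\top c_z$.

**Lemma C.2 (Information in Layer Calls).** *Suppose that a deterministic procedure makes a bounded number of adaptive queries, at most $q$ of them to the matrices $Z_{z,l}$, and outputs $\hat\theta\in\mathbb R^{Mm}$. With probability at least $7/8-o(1)$, every $Y\subseteq[n]$ satisfies*
$$
\Big|\sum_{z\in Y}c_z^\top Z_zU_z\hat\theta\Big|^2\le\Big(\frac{2q}E+25n^2\Big)\frac{\|\hat\theta\|^2}m .
$$

*Proof.* **Step 1: the explored parts.** For each $z$, append queries for $U_z\hat\theta$, for $Z_{z,l}U_z\hat\theta$ with each $l$, and for $\langle c_z,Z_zU_z\hat\theta\rangle$. There are now at most $q+nE$ queries to the matrices $Z_{z,l}$.

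By Gram–Schmidt, we may assume that the queries to each single Gaussian object are orthonormal. Given the past, the object is still a fresh Gaussian on the orthogonal complement of its earlier queries. Each new answer therefore has conditional law $\mathcal N(0,I/m)$, or $\mathcal N(0,1/m)$ for a query to $c_z$.

At any time, let $\widehat U_z$ and $\widehat Z_{z,l}$ be the sums of $(\text{answer})(\text{query})^\top$ over the queries made so far to these matrices. Let $\widehat c_z$ be the corresponding sum of $(\text{answer})(\text{query})$, and put $\widehat Z_z=E^{-1/2}\sum_l\widehat Z_{z,l}$. Because of the appended queries, the final values satisfy
$$
c_z^\top Z_zU_z\hat\theta=\widehat c_z^{\,\top}\widehat Z_z\widehat U_z\hat\theta. \tag{3}
$$

The Gram matrix of all vector answers is $I+o_P(1)$. The sum of $vv^\top$ over the queries $v$ to $Z_{z,1},\dots,Z_{z,E}$ is a sum of $E$ projections, so its norm is at most $E$. Hence, at all times,
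$$
\|\widehat U_z\|\le1+o_P(1),\qquad\|\widehat Z_z\|\le1+o_P(1),\qquad\sum_z\|\widehat Z_z\|_F^2\le\frac qE+n+o_P(1). \tag{4}
$$

**Step 2: reduction to a martingale.** Suppose that the $i$-th query to one of the vectors $c_z$ uses sample $z_i$ and direction $e_i$, and returns $\gamma_i/\sqrt m$. Let $x_i$ be the value of $\widehat U_{z_i}^\top\widehat Z_{z_i}^\top e_i$ just before this answer, and let $x_i'$ be its final value.

A later matrix query $v$ for this sample, with answer $\xi$, changes that vector by
$$v\,\langle\xi,\widehat Z_{z_i}^\top e_i\rangle\qquad\text{or}\qquad E^{-1/2}\,\widehat U_{z_i}^\top v\,\langle\xi,e_i\rangle .$$
Given the past, $\xi\sim\mathcal N(0,I/m)$, so by (4) each change is $o_P(1)$. There are boundedly many changes, so $\|x_i'-x_i\|=o_P(1)$. Uniformly in $Y$, the final values thus satisfy
$$
\sqrt m\sum_{z\in Y}\widehat U_z^\top\widehat Z_z^\top\widehat c_z=\sum_{i:z_i\in Y}\gamma_ix_i'=s_Y+o_P(1),
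\qquad s_Y:=\sum_{i:z_i\in Y}\gamma_ix_i. \tag{5}
$$

**Step 3: concentration.** Let $V=\sum_ix_ix_i^\top$. The directions $e_i$ belonging to one sample are orthonormal, so
$$\sum_ix_i'x_i'^\top\preceq\sum_z\widehat U_z^\top\widehat Z_z^\top\widehat Z_z\widehat U_z .$$
By (4), $\|V\|\le n+o_P(1)$ and $\operatorname{Tr}V\le q/E+n+o_P(1)$.

Apply Lemma C.1 to each of the $2^n$ sums $s_Y$, with $\lambda=2n$ and $p=2^{-n-3}$. The matrix $V_Y$ of that sum satisfies $V_Y\preceq V$, and $\log\det(I+V_Y/\lambda)\le\operatorname{Tr}V/\lambda$. With probability at least $7/8-o(1)$, we have $\|V\|\le2n$ and, for every $Y$,
$$
\|s_Y\|^2\le4n\Big(\frac{\operatorname{Tr}V}{2n}+2(n+3)\log2\Big)\le\frac{2q}E+24.2\,n^2+o_P(1).
$$
Combine this with (3), (5) and the Cauchy–Schwarz inequality. ∎

Next we define the head. Let $\psi(t)=\log(1+e^{-t})$ and $W(w)=\sqrt{1+w^2}$, and put
$$\Psi(X,w)=W(w)\,\psi\big(X/W(w)\big).$$

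**Lemma C.3.** *We have $\Psi\ge0$, $\Psi(0,0)\le1$ and $\partial_X\Psi=\psi'(X/W)$. Both partial derivatives have absolute value at most $1$, and $0\preceq\nabla^2\Psi\preceq(2/W)I$.*

*Proof.* With $t=X/W$, differentiation gives $\partial_X\Psi=\psi'$, $\partial_w\Psi=W'(\psi-t\psi')$ and
$$
\nabla^2\Psi=\frac{\psi''}W\begin{pmatrix}1\\-tW'\end{pmatrix}\begin{pmatrix}1\\-tW'\end{pmatrix}^{\!\top}+\frac{\psi-t\psi'}{W^3}\begin{pmatrix}0&0\\0&1\end{pmatrix}.
$$
The quantity $\psi-t\psi'$ is the binary entropy of $1/(1+e^t)$, so it lies in $[0,1]$. Since $0\le\psi''\le\min\{1/4,e^{-|t|}\}$, we have $(1+t^2)\psi''\le1$. Finally, $|\psi'|\le1$, $|W'|\le1$ and $W\ge1$. ∎

### C.2 The Hard Network

**Parameters.** Set
$$
n=\max\Big\{1,\Big\lfloor\frac{\sigma^2}{256\varepsilon^2}\Big\rfloor\Big\},\qquad
\nu=8\varepsilon\sqrt n,\qquad
\kappa=\frac{16\nu}G\sqrt{\frac NM},\qquad
R^2=\frac{10\Delta m}{rL}.
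$$
Then $n\ge\bar\sigma^2/(512\varepsilon^2)$ and $\nu\le8\bar\sigma$. If $n\ge2$, then $\nu\le\sigma/2$. Since $M\ge N/3$, we also have $\kappa\le224\,\bar\sigma/G\le1/3$ for small $c_0$.

**Groups of Layers.** Put $C_0=1+36\cdot224^2$ and $E=\max\{1,\lfloor D_+/C_0\rfloor\}$, so that $E\ge D_+/(2C_0)$.

Suppose first that $D_+\ge C_0$. We claim that the layers $k>M$ contain disjoint groups $\Gamma_1,\dots,\Gamma_E$ with
$$a(\Gamma_l):=\sum_{k\in\Gamma_l}a_k\ \ge\ \tau:=3\kappa/\sqrt E .$$
Let $J=\{k>M:a_k\ge\tau\}$. If $|J|\ge E$, take singletons. Otherwise, by the definition of $D_+$, the other layers $k>M$ have total size at least
$$(\bar\sigma/G)\sqrt{D_+-E}\ \ge\ 6\kappa\sqrt E=2\tau E .$$
Each has size below $\tau$, so greedy grouping yields $E$ groups with sizes in $[\tau,2\tau)$.

**Layers.** The sample $z$ is uniform on $[n]$. Activations are $h=(x,y,w)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$, each block lies in $\mathbb R^m$, and $h_0=0$, $\theta_0=0$. Write $U_z=[U_{z,1},\dots,U_{z,M}]$ and $\chi(v)=\sqrt{1+\|v\|^2/R^2}-1$. Define
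$$
\begin{aligned}
\phi_j&=\Big(\frac{U_{z,j}\theta^{(j)}}{4\sqrt N},\ 0,\ \frac{4\Delta}G\chi(\theta^{(j)})\Big)&&(j\le M),\\
\phi_k&=\Big(0,\ \frac{a_k}{a(\Gamma_l)}\frac{\kappa}{\sqrt E}Z_{z,l}\,x,\ 0\Big)&&(k\in\Gamma_l),\\
\ell(h;z)&=\Delta\,\Psi\Big(\frac{G\langle c_z,y\rangle}{4\Delta},\frac{Gw}{4\Delta}\Big).
\end{aligned}
$$
All other branches are zero.

If $D_+<C_0$, and also for part 2 of the theorem, we use the *direct variant*. It has $E=1$, all branches after layer $M$ are zero, and the head uses $\kappa Z_zx$ in place of $y$.

In both variants the loss depends only on the first $M$ blocks, which we now denote by $\theta$. With $\omega(\theta)=\sum_{j\le M}\chi(\theta^{(j)})$,
$$
\mathcal L(\theta;z)=\Delta\,\Psi\Big(\frac{\langle g_z,\theta\rangle}\Delta,\ \omega(\theta)\Big),\qquad 
g_z=\frac{\nu}{\sqrt M}\,U_z^\top Z_z^\top c_z. \tag{6}
$$
We have $\|\nabla\chi\|^2=(1-(1+\chi)^{-2})/R^2$, and the function $u\mapsto\sqrt{1+u}-1$ is subadditive. Hence
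$$
0\preceq\nabla^2\omega\preceq\frac I{R^2},\qquad
\|\nabla\omega\|^2\le\frac{\min\{M,2\omega\}}{R^2},\qquad
\frac{\|\theta\|}R\le1+\omega\le2W(\omega). \tag{7}
$$
Conditioning on $c_z$, then on $Z_z^\top c_z$, and using the law of large numbers gives
$$
\langle g_z,g_{z'}\rangle=\nu^2\mathbf 1\{z=z'\}+o_P(1),\qquad\|g_z^{(j)}\|^2=\nu^2/M+o_P(1). \tag{8}
$$

**Lemma C.4.** *For small $c_0$, the network satisfies (C-1)–(C-3) and Assumption 3.1 with probability $1-o(1)$.*

*Proof.* An $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries has norm at most $3$ with probability $1-o(1)$. We use this for boundedly many matrices, together with $\|c_z\|\le2$.

*(C-1).* For $j\le M$, we have $A_j=0$ and $\|B_j\|\le3/(4\sqrt N)+4\Delta/(GR)\le N^{-1/2}$ for large $m$. For $k\in\Gamma_l$, we have $B_k=0$ and $\|A_k\|\le a_k\tau/a(\Gamma_l)\le a_k$. Lemma C.3 and $3\kappa\le1$ give $\|\nabla\ell\|\le3G/4$ in both variants. All second derivatives are bounded.

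*(C-2).* Each $P_{j,k}$ is the identity plus one block from $x$ to $y$. That block equals $\kappa E^{-1/2}\sum_l\lambda_lZ_{z,l}$ for deterministic $\lambda_l\in[0,1]$. It is Gaussian with entry variance at most $\kappa^2/m$, so $\|P_{j,k}\|\le1+3\kappa\le2$.

*(C-3).* We have $\mathcal L\ge0$ and $\mathcal L(0)\le\Delta$. For $n=1$ the variance is zero. For $n\ge2$, (6)–(8) give $\|\nabla\mathcal L(\theta;z)\|\le\nu+o_P(1)\le\sigma$ uniformly in $\theta$.

*Assumption 3.1.* By Lemma C.3, (7) and $1\le W$, $\omega\le W$,
$$
\nabla^2\mathcal L(\theta;z)\preceq\frac{2\Delta}W\Big(\frac{g_zg_z^\top}{\Delta^2}+\nabla\omega\nabla\omega^\top\Big)+\frac\Delta{R^2}I
\preceq\frac2\Delta g_zg_z^\top+\frac{5\Delta}{R^2}I .
$$
We may therefore use the fixed matrix
$$H=\frac2{n\Delta}\sum_zg_zg_z^\top+\frac{rL}{2m}I .$$
By (8), $\|H\|\le128\varepsilon^2/\Delta+o_P(1)$ and $\operatorname{Tr}H_{jj}\le2\nu^2/(M\Delta)+rL/2+o_P(1)$. By (1), these are at most $L$ and $rL$ with probability $1-o(1)$. ∎

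### C.3 Proof of Theorem 3.5

Fix a budget $q$ that does not depend on $m$. Suppose that, for arbitrarily large $m$, the algorithm has cost at most $q/8$ on every admissible network. Stop it if it attempts more than $q$ calls. By Markov's inequality and Lemma C.4, it still finds an $\varepsilon$-stationary point of the random network with probability at least $3/8-o(1)$. We may fix its internal randomness so that this remains true.

Each call can be simulated by at most two queries, of which at most one goes to a matrix $Z_{z,l}$. Lemma C.2 therefore applies.

Let $t_z=\langle g_z,\hat\theta\rangle/(\Delta W)$, where $W=W(\omega(\hat\theta))$. By (6)–(8), uniformly in $\hat\theta$,
$$
\|\nabla\mathcal L(\hat\theta)\|^2=\frac{\nu^2}{n^2}\sum_z\psi'(t_z)^2+o_P(1).
$$
If $t_z\le1$, then $|\psi'(t_z)|\ge1/4$. If this held for at least half the samples, the main term would be at least $\nu^2/(32n)=2\varepsilon^2$. So, outside an event of probability $o(1)$, stationarity forces the set $Y=\{z:t_z>1\}$ to have at least $n/2$ elements. In that case $\hat\theta\ne0$, and (7) gives
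$$
\sum_{z\in Y}\langle g_z,\hat\theta\rangle\ge\frac{n\Delta W}2\ge\frac{n\Delta}{4R}\|\hat\theta\| .
$$
Since $3/8+7/8>1$, this event intersects the event of Lemma C.2 for large $m$. On the intersection,
$$
\frac{n^2rL\Delta}{160}=\frac{mn^2\Delta^2}{16R^2}\le\frac{\nu^2}M\Big(\frac{2q}E+25n^2\Big).
$$
For small $c_0$, condition (1) gives $25\nu^2/M\le rL\Delta/320$. Hence
$$
q\ \ge\ \frac{EMn^2rL\Delta}{640\,\nu^2}=\frac{EMn\,rL\Delta}{40960\,\varepsilon^2}\ \ge\ c_2\,E\,N\,r\,T_0
$$
for an absolute constant $c_2>0$. Choosing $q=c_2ENrT_0/2$ gives a contradiction. Since $E\ge D_+/(2C_0)$, part 1 follows.

For part 2, use the direct variant and let $q$ bound the number of counted loss evaluations. Each is simulated by one query to each of $U_z$, $Z_z$ and $c_z$. The free evaluations only repeat known values. The same argument with $E=1$ gives the claim. ∎

### C.4 Proof of Corollary 3.6

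The value $D$ does not depend on the ordering, so Theorem 3.3 gives the upper bound in part 1.

For the lower bound, arrange the sizes in nondecreasing order and pair layer $j\le M$ with layer $M+j$. Take a set attaining $D_+$ and add the partners of its members. This at most doubles its cardinality, and the total size of the omitted layers is at most twice that of the omitted layers in the second half. Hence $D\le4D_+$, and Theorem 3.5 completes part 1.

For part 2, put $x=\Lambda^2G^2/\bar\sigma^2$. The choices $J=[N]$ and $J=\emptyset$ give $D\le\min\{N+1,\,1+x\}$. Every $J$ either has at least $N/2$ elements or omits a total size of at least $\Lambda/2$. Thus $D\ge\min\{N/2,\,1+x/4\}$, and part 2 follows from part 1. ∎
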